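\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}

\newtheorem{proposition}{\scshape Proposition}
\newtheorem{definition}{\scshape Definition}
\newtheorem{lemma}{\scshape Lemma}
\newtheorem{exa}{\scshape Example}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\SOS}{\mathrm{SOS}}

\title{\large\bf Integrality Gaps for Least Cost Influence Maximization\\ on Trees with Unequal Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The least cost influence maximization problem asks for the cheapest incentives that make a linear threshold cascade reach a prescribed part of a social network. Chen, Pasiliao and Boginski strengthen its arc formulation with continuous cover, continuous packing and minimal influencing subset inequalities. They show that such inequalities complete the convex hull on a tree with equal influence and 100\% adoption. We study this relaxation on trees with 100\% adoption and unequal influence. Its worst-case integrality gap on $n$ nodes lies between $n^{0.292}/5$ and $n$. The lower bound holds with maximum degree five, even if the weights entering each node are arbitrarily close to equal. We then determine how much of the gap lift-and-project methods remove. After $k$ rounds, the binary logarithm of the worst-case gap is $(1+o(1))\log n/\log k+O(1)$ for the Sherali--Adams hierarchy and $(\frac12+o(1))\log n/\log k+O(1)$ for the sum-of-squares hierarchy, where $o(1)$ refers to $k\to\infty$. With $n^{\alpha}$ rounds the two gaps converge to $2^{\lfloor 1/\alpha\rfloor}$ and $2^{\lfloor 1/(2\alpha)\rfloor}$, respectively, provided that the number being rounded is not an integer. Finally, unless $\mathrm{P}=\mathrm{NP}$, every scale-invariant and polynomially separable class of inequalities that depend only on the data of one node leaves a polynomial gap on trees.
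\end{abstract}

\section{Introduction}
In the threshold model of Granovetter \cite{granovetter}, a person adopts a product once the pressure from earlier adopters is large enough. Kempe et al.\ \cite{kempe} turned the choice of the first adopters into an optimization problem. In \emph{least cost influence maximization} (LCIM), a planner may also lower thresholds by paying partial incentives, and wants to reach a given adoption rate at minimum expense. Fischetti et al.\ \cite{fischetti} give exact methods for general networks. G{\"u}nne{\c{c}} et al.\ \cite{gunnec} give a totally unimodular formulation for trees with 100\% adoption and \emph{equal influence}, which means that all weights entering a node are the same.

Chen, Pasiliao and Boginski \cite{cpb} address unequal influence through the mixed 0-1 knapsack set at each node. From this set they derive three classes of inequalities, two of which build on Marchand and Wolsey \cite{mw}. For trees with equal influence and 100\% adoption, one such inequality per node completes the convex hull \cite[Section 4]{cpb}. For unequal influence, they exhibit a facet at a node of degree four that all three classes miss. In this paper we ask what the missing facets cost on a tree, and how much work is needed to make up for them.

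The closest earlier results concern a single minimum knapsack problem with $v$ items. The minimal influencing subset inequalities are knapsack cover inequalities with a continuous variable. Carr et al.\ \cite{carr} show that knapsack cover inequalities have integrality gap 2, and Carnes and Shmoys \cite{cs} give a primal-dual proof of the upper bound. The standard tight example has the constraints $\sum_{l\ne j}y_l\ge1$ for all $j$. Its gap of $2-o(1)$ survives $o(v)$ rounds of the Sherali--Adams hierarchy, by Bienstock and Zuckerberg \cite{bz}, and $\log^{1-\epsilon}v$ rounds of the sum-of-squares hierarchy, by Kurpisz et al.\ \cite{klm}. The sum-of-squares rank of this example is $\Omega(\sqrt v)$ \cite{kurpisz} and $O(\sqrt v\log v)$ \cite{kpw}. Karlin et al.\ \cite{kmn} separate the two hierarchies on the maximum knapsack problem. None of these gaps exceeds 2, and we are not aware of earlier bounds for the inequalities of \cite{cpb} on trees with unequal influence.

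\subsection{Notation and problem definition}
Logarithms are binary unless a base is shown. We write $a^+=\max\{a,0\}$ and $d(M)=\sum_{j\in M}d_j$. Throughout, $G=(V,E)$ is a tree with at least two nodes, and $N(i)$ is the set of neighbors of node $i$. The threshold $h_i$ and the influence weights $d_{ji}\le h_i$, $j\in N(i)$, are positive integers. As in \cite{cpb}, the weights entering a node of degree at least two sum to more than its threshold. With 100\% adoption the problem is
\begin{subequations}\label{lcim}
\begin{align}
\OPT=\min\quad&\sum_{i\in V}x_i\notag\\
\text{s.t.}\quad&x_i+\sum_{j\in N(i)}d_{ji}y_{ji}\ge h_i&&\forall i\in V,\label{base}\\
&y_{ij}+y_{ji}=1&&\forall\{i,j\}\in E,\label{orient}
\end{align}
\end{subequations}
with $x\ge0$ and $y$ binary. Here $x_i$ is the incentive paid to $i$, and $y_{ji}=1$ if $j$ influences $i$. The cycle inequalities of \cite{cpb} play no role on a tree.

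To state the three classes, fix a node and drop its index. For $M\subseteq N$ with $p=h-d(M)>0$, the \emph{minimal influencing subset inequality} is
\begin{equation}\label{mis}
x+\sum_{j\in N\setminus M}\min\{d_j,p\}\,y_j\ge p .
\end{equation}
The choice $M=\varnothing$ gives \eqref{base}. For $S\subseteq N$ and $\pi>0$, let $r$ be the number of weights in $S$ that exceed $\pi$, and let $D_j$ be the sum of the $j$ largest weights in $S$, with $D_0=0$. Let $\Phi_{S,\pi}$ be the continuous function on $[0,\infty)$ with $\Phi_{S,\pi}(0)=0$ that has slope one on $[D_j-\pi,D_j]$ for $1\le j<r$ and on $[D_r-\pi,\infty)$, and slope zero elsewhere. For $\pi=h-d(N\setminus S)>0$, the \emph{continuous cover inequality} is
\begin{equation}\label{cover}
x+\sum_{j\in S}\min\{d_j,\pi\}\,y_j\ge\pi+\sum_{j\in N\setminus S}\Phi_{S,\pi}(d_j)(1-y_j).
\end{equation}
For $L\subseteq N$ with $\lambda=d(L)-h>0$, put $\Psi(d)=d-\Phi_{L,\lambda}(d)$, which is nondecreasing. The \emph{continuous packing inequality} is
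\begin{equation}\label{pack}
x+\sum_{j\in L}(d_j-\lambda)^+y_j+\sum_{j\in N\setminus L}\Psi(d_j)\,y_j\ge\sum_{j\in L}(d_j-\lambda)^+ .
\end{equation}
All these inequalities are valid \cite{mw,cpb}. Let $\mathcal R$ be the linear relaxation of \eqref{lcim} with all of \eqref{mis}--\eqref{pack} added at every node. In \cite{cpb} the sets $S$ and $L$ are required to be minimal. Our upper bounds use only \eqref{mis}, so every result holds with or without that requirement.

We use the hierarchies of Sherali and Adams \cite{sa} and Lasserre \cite{lasserre} in their mixed 0-1 form. Consider functions of a binary vector $y$ that satisfies \eqref{orient}. Let $\mathcal J_k$ be the cone generated by the indicators of assignments to at most $k$ edges. Let $\Sigma_k$ be the cone of sums of squares of polynomials of degree at most $k$. An indicator is its own square, so $\mathcal J_k\subseteq\Sigma_k$. Also, $\Sigma_k\Sigma_\ell\subseteq\Sigma_{k+\ell}$.

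\begin{definition}\label{def:level}
A level-$k$ Sherali--Adams solution is a linear functional $\pE$ on the functions $f_0(y)+\sum_ix_if_i(y)$ such that $\pE[1]=1$ and $\pE[g\sigma]\ge0$ for every $g\in\mathcal J_k$ and every inequality $\sigma(x,y)\ge0$ of $\mathcal R$, including the bounds and $1\ge0$. A level-$k$ sum-of-squares solution is defined with $\Sigma_k$ in place of $\mathcal J_k$. The value of a solution is $\pE[\sum_ix_i]$.
\end{definition}

Let $\Gamma^{\SA}_k(n)$ and $\Gamma^{\SOS}_k(n)$ be the suprema of $\OPT$ divided by the value of a level-$k$ solution, over all instances with at most $n$ nodes. For $k=0$ both equal the worst-case integrality gap of $\mathcal R$, which we denote by $\Gamma(n)$. Thus $1\le\Gamma^{\SOS}_k(n)\le\Gamma^{\SA}_k(n)\le\Gamma(n)$.

\subsection{Main contributions}
We first show that the convex hull result of \cite{cpb} has no approximate counterpart for unequal influence:
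\[
\tfrac15\,n^{\gamma}\le\Gamma(n)\le n,\qquad\gamma=\log_4(3/2)>0.292 .
\]
The lower bound uses maximum degree five, data of linear magnitude, and an arbitrarily small relative perturbation of equal influence.

Our main result is a pair of matching bounds for the hierarchies. As $k\to\infty$, uniformly in $n$,
\[
\log\Gamma^{\SA}_k(n)=(1+o(1))\frac{\log n}{\log k}+O(1),\qquad
\log\Gamma^{\SOS}_k(n)=\Big(\frac12+o(1)\Big)\frac{\log n}{\log k}+O(1).
\]
Hence a constant gap on trees requires $n^{\Omega(1)}$ rounds in either hierarchy, and $k$ rounds of sum-of-squares have the same worst-case exponent, asymptotically, as $k^2$ rounds of Sherali--Adams. For $k=\lfloor n^\alpha\rfloor$ we find the exact limit of each gap, except at the values of $\alpha$ where it jumps. In the instances for these bounds, the degree and the bit length of the weights grow polynomially with $k$.

Finally, a polynomial gap is not peculiar to the three classes. It occurs for every scale-invariant class of single-node inequalities that fails to solve the minimum knapsack problem exactly.

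The lower bounds nest the example of \cite{carr}, after a perturbation that disables \eqref{cover} and \eqref{pack}. The upper bounds charge the factor 2 only to children with small subtrees, in the spirit of the heavy path decomposition \cite{st}.

\subsection{Outline}
Section \ref{sec:lower} constructs the instances and their fractional solutions. Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:tight} compares the two. Section \ref{sec:other} treats other classes of inequalities, and Section \ref{sec:concl} concludes.

\section{Lower bounds based on nested knapsack sets}\label{sec:lower}
In a rooted tree, we write $u_i$ for the variable that indicates whether node $i$ influences its parent. In our instances, a node with $u_i=1$ needs the influence of two children, while the relaxation makes do with little more than one.

\subsection{The instances}
Fix integers $v\ge3$, $D\ge1$ and $Q\ge3$, and put
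\[
\delta_0=0,\qquad\delta_j=2^DQ^j\quad(1\le j\le v),\qquad h=(Q+1)\delta_v,\qquad d_j=h-\delta_j .
\]
The instance $I(v,D,Q)$ consists of a complete $v$-ary tree of depth $D$ with root $\omega$, and one more node $o$ that acts as the parent of $\omega$. It has at most $2v^D$ nodes. Each \emph{internal} node, that is, each non-leaf of the $v$-ary tree, has threshold $h$. It receives weight $d_0=h$ from its parent and weight $d_j$ from its $j$th child. The threshold and the incoming weight are both $1$ at each of the $v^D$ leaves, and both $2^D$ at $o$. The weights entering any one node differ by a factor of at most $1+1/Q$.

\begin{lemma}\label{lem:opt}
The instance $I(v,D,Q)$ has $\OPT=2^D$.
\end{lemma}

\begin{proof}
We claim that if a node $i$ of height $\ell\le D$ has $u_i=1$, then its subtree receives incentives of at least $2^\ell$. This is clear for a leaf. If at most one child of an internal node $i$ influences it, then $x_i\ge\delta_1\ge2^D$. Otherwise the claim follows by induction from two children. So the cost is at least $2^D$ when $u_\omega=1$. When $u_\omega=0$, we have $x_o\ge2^D$. Directing all edges away from $o$ costs exactly $2^D$.
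\end{proof}

The next lemma explains the choice of weights. The weight $h$ from the parent removes the lifting terms from \eqref{cover}, and the geometric growth of the $\delta_j$ makes \eqref{pack} barely stronger than \eqref{mis}. We index the neighbors of an internal node by $0,1,\dots,v$, where $0$ is the parent.

\begin{lemma}\label{lem:slack}
For each of the inequalities \eqref{mis}--\eqref{pack} at an internal node, there are $a\ge0$ and $j\in\{1,\dots,v\}$ such that its slack at every point with $x=y_0=0$ and $y\ge0$ is at least
\[
a\Big(\sum_{1\le l\le v,\ l\ne j}y_l-1-\frac1Q\Big).
\]
\end{lemma}

\begin{proof}
Every weight is at least $Q\delta_v\ge3h/4$. So the sets of weight less than $h$ are $\varnothing$ and the singletons $\{j\}$ with $j\ge1$.

\emph{Case 1: inequality \eqref{mis}.} For $M=\varnothing$, all coefficients of $y$ are at least $Q\delta_v$ and the right-hand side is $(Q+1)\delta_v$. Take $a=Q\delta_v$ and any $j$. For $M=\{j\}$ the inequality is $x+\delta_j\sum_{l\ne j}y_l\ge\delta_j$. Take $a=\delta_j$.

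\emph{Case 2: inequality \eqref{cover}.} For $S=N$ it is \eqref{base}. Otherwise $N\setminus S=\{j\}$ and $\pi=\delta_j$. The parent belongs to $S$, so $D_1=h$ and $\Phi_{S,\pi}$ vanishes on $[0,h-\delta_j]=[0,d_j]$. The inequality is therefore \eqref{mis} with $M=\{j\}$.

\emph{Case 3: inequality \eqref{pack}.} If $|L|\ge3$, then $\lambda>h$ and the inequality is $x\ge0$. Take $a=0$. Otherwise $L=\{i,j\}$ with $0\le i<j$, and $\lambda=h-\delta_i-\delta_j$. The coefficients of $y_i$ and $y_j$ are $\delta_j$ and $\delta_i$, respectively. Since $D_1-\lambda=\delta_j$, we have $\Psi(\delta_j)=\delta_j$, and so $\Psi(d_l)\ge\delta_j$ for all $l\notin L$. The right-hand side is $\delta_i+\delta_j\le(1+1/Q)\delta_j$. Take $a=\delta_j$.
\end{proof}

\begin{exa}
\normalfont For $v=4$, $D=1$ and $Q=3$, the constraint of the internal node is
\[
x+648y_0+642y_1+630y_2+594y_3+486y_4\ge648 .
\]
The set $L=\{1,2\}$ gives the packing inequality $x+24y_0+18y_1+6y_2+18y_3+18y_4\ge24$. By Lemma \ref{lem:slack}, the point with $x=y_0=0$ and $y_1=\dots=y_4=4/9$ satisfies all three classes. It uses $16/9$ children, whereas an integer point with $x=y_0=0$ uses at least two.
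\end{exa}

\subsection{Fractional solutions}
Our solutions are expectations over random orientations, not all of which are feasible. Below, $\mathcal J_k$ and $\Sigma_k$ also denote the analogous cones of functions on $\{0,1\}^v$, and $|\xi|=\sum_l\xi_l$.

\begin{definition}
A random vector $\xi\in\{0,1\}^v$ is \emph{$Q$-admissible} for a cone $\mathcal C$ if
\[
\E\big[g(\xi)\,(|\xi|-\xi_j-1-1/Q)\big]\ge0\qquad\text{for all }g\in\mathcal C\text{ and }1\le j\le v .
\]
\end{definition}

\begin{lemma}\label{lem:compose}
If $\xi$ is $Q$-admissible for $\mathcal J_k$ or for $\Sigma_k$, then $I(v,D,Q)$ has a level-$k$ solution of value $(\E|\xi|)^D$ in the corresponding hierarchy.
\end{lemma}

\begin{proof}
Give each internal node $i$ an independent copy $\xi^i$ of $\xi$. Set $u_\omega=1$. If $i'$ is the $j$th child of $i$, set $u_{i'}=u_i\xi^i_j$. Put $x_i=u_i$ at the leaves of the $v$-ary tree and $x_i=0$ elsewhere. Let $\pE$ be the resulting expectation. By independence, its value is $(\E|\xi|)^D$.

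The bounds hold in every outcome. So do the inequalities at the leaves and at $o$, because these nodes satisfy \eqref{base}. Let $\sigma\ge0$ be an inequality at an internal node $i$, and let $g$ be a multiplier of level $k$. Condition on all copies other than $\xi^i$, which fixes $u_i$.

If $u_i=0$, then the parent alone satisfies \eqref{base} at $i$, so $g\sigma\ge0$ in every outcome. Suppose that $u_i=1$. Each $u_{i'}$ is now either a constant or a coordinate of $\xi^i$. Hence $g$, as a function of $\xi^i$, lies in the same cone $\mathcal J_k$ or $\Sigma_k$. Lemma \ref{lem:slack} and admissibility show that the conditional expectation of $g\sigma$ is nonnegative.
\end{proof}

In this construction $x$ is an affine function of $y$. The sum-of-squares solutions therefore remain feasible if the squared polynomials may also involve $x$.

\begin{proposition}\label{prop:lp-lower}
For $\gamma=\log_4(3/2)$ and all $n\ge2$, we have $\Gamma(n)\ge n^\gamma/5$. For every fixed $\epsilon>0$, this holds for trees of maximum degree at most five, with data of magnitude $O(n)$, in which the weights entering each node differ by a factor of at most $1+\epsilon$.
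\end{proposition}

\begin{proof}
For $n<8$ the bound is less than one. Otherwise take $v=4$, $D=\lfloor\log_4(n/2)\rfloor$ and $Q=\max\{3,D,\lceil1/\epsilon\rceil\}$. The largest number in the data is $h=O(\sqrt n\log^5n)$. A vector $\xi$ whose coordinates have mean $(1+1/Q)/3$ is $Q$-admissible at level zero. By Lemmas \ref{lem:opt} and \ref{lem:compose}, the gap is at least
\[
\Big(\frac{3}{2(1+1/Q)}\Big)^D\ge\frac1e\Big(\frac32\Big)^D\ge\frac{2}{3e}\Big(\frac n2\Big)^\gamma\ge\frac{n^\gamma}5 .\qedhere
\]
\end{proof}

For higher levels, $\xi$ is usually a unit vector and occasionally has many ones. The use of perfect squares as interpolation nodes in the next proof comes from \v{S}palek's dual polynomial for the OR function \cite{spalek}.

\begin{lemma}\label{lem:admissible}
Let $k\ge1$ and $t\ge6$ be integers. There is a $v$-admissible vector $\xi\in\{0,1\}^v$ with $\E|\xi|\le1+14/t$
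\begin{itemize}
\item[(i)] for $\mathcal J_k$, when $v=2kt$;
\item[(ii)] for $\Sigma_k$, when $v=1+t(2k+1)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\E_s$ denote expectation over a uniformly random vector with $s$ ones, and let $\mathbf e_l$ be the $l$th unit vector. Put $\mathcal S=\{t\}$ in (i), and $\mathcal S=\{1+ti^2:1\le i\le2k+1\}$ in (ii). We first show that every $g$ in the cone satisfies
\begin{equation}\label{interp}
g(\mathbf e_l)\le2\sum_{s\in\mathcal S}\E_s[g\mid\xi_l=1]\qquad\text{for all }l .
\end{equation}

\emph{Case 1: the cone $\mathcal J_k$.} We may assume that $g$ is the indicator of an assignment to at most $k$ coordinates and that $g(\mathbf e_l)=1$. Given $|\xi|=t$ and $\xi_l=1$, each other coordinate is one with probability $(t-1)/(v-1)\le1/(2k)$. By the union bound, $g(\xi)=1$ with probability at least $1/2$.

\emph{Case 2: the cone $\Sigma_k$.} Under the same conditioning with $|\xi|=s$, a product of $a$ distinct coordinates other than $\xi_l$ has mean $\binom{s-1}{a}/\binom{v-1}{a}$. Hence $P(s)=\E_s[g\mid\xi_l=1]$ is a polynomial in $s$ of degree at most $2k$; this is the symmetrization of \cite{mp}. It is nonnegative at $s=1,\dots,v$, and $P(1)=g(\mathbf e_l)$. With $m=2k+1$, Lagrange interpolation gives $P(1)=\sum_{i=1}^mL_iP(1+ti^2)$, where
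\[
|L_i|=\prod_{1\le j\le m,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(m!)^2}{(m-i)!\,(m+i)!}\le2 .
\]
This proves \eqref{interp}.

Now let $|\xi|=s$ with probability $8/s^2$ for each $s\in\mathcal S$, and let $|\xi|=1$ otherwise. Given $|\xi|$, let $\xi$ be uniform. We have $\sum_{s\in\mathcal S}8/s\le(8/t)\sum_{i\ge1}i^{-2}\le14/t$, and every $s\in\mathcal S$ is at least 6. So the distribution is well defined and $\E|\xi|\le1+14/t$.

Fix $g$ and $j$, and put $A=\sum_{s\in\mathcal S}(2/s)\E_s[g]$. Since $g\ge0$, we have $\E_s[g\mid\xi_l=1]\le(v/s)\E_s[g]$. Thus \eqref{interp} gives $g(\mathbf e_l)\le vA$ for all $l$. On unit vectors, the factor $|\xi|-\xi_j-1-1/v$ equals $-\xi_j-1/v$. Their contribution to the expectation in the definition of admissibility is therefore at least
\[
-\tfrac1v\big(g(\mathbf e_j)+\E_1[g]\big)\ge-2A .
\]
For $|\xi|=s\in\mathcal S$ the factor is at least $s-3\ge s/2$. These vectors contribute at least $\sum_{s\in\mathcal S}(4/s)\E_s[g]=2A$.
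\end{proof}

\begin{proposition}\label{prop:lift-lower}
Let $k\ge1$, $t\ge6$ and $n\ge2$ be integers. Then
\[
\Big(\frac{2}{1+14/t}\Big)^{\lfloor\log(n/2)/\log v\rfloor}
\]
is a lower bound on $\Gamma^{\SA}_k(n)$ for $v=2kt$, and on $\Gamma^{\SOS}_k(n)$ for $v=1+t(2k+1)^2$.
\end{proposition}

\begin{proof}
Let $D$ be the exponent. The bound is trivial if $D=0$. Otherwise apply Lemmas \ref{lem:opt}, \ref{lem:compose} and \ref{lem:admissible} to $I(v,D,v)$.
\end{proof}

\section{Upper bounds based on minimal influencing subset inequalities}\label{sec:upper}
In this section the tree and its data are arbitrary. We begin with the relaxation itself.

\begin{proposition}\label{prop:lp-upper}
For all $n\ge2$, we have $\Gamma(n)\le n$.
\end{proposition}

\begin{proof}
Let $(x,y)\in\mathcal R$ on a tree with $n$ nodes. For an edge $\{i,j\}$, let $n_{ji}$ be the number of nodes on the side of $j$. Since $n_{ij}+n_{ji}=n$ and $y_{ij}+y_{ji}=1$, one of the two arcs, say $(j,i)$, satisfies $y_{ji}\le n_{ji}/n$. Discard that arc and keep the opposite one.

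Let $M$ be the set of neighbors whose arcs into a node $i$ are kept. Then $\sum_{j\in N(i)\setminus M}y_{ji}\le(n-1)/n$. If $p=h_i-\sum_{j\in M}d_{ji}>0$, then \eqref{mis} gives $x_i\ge p/n$. So the incentives $nx$ are feasible for the chosen orientation.
\end{proof}

\subsection{Estimates for a single node}
Consider a finite set $N$ of items with weights $d_j>0$ and costs $c_j\ge0$. For a real demand $h$, the cheapest way to meet it with items and an incentive costs
\[
f_N(h)=\min_{S\subseteq N}\big\{c(S)+(h-d(S))^+\big\}.
\]
On a tree, a uniform approximation factor for $f_N$ would be paid at every level. We need estimates that spare a chosen set $B$ of items from the factor 2. Put
\[
\Lambda_N(x,y)=x+\sum_{j\in N\cap B}c_jy_j+2\sum_{j\in N\setminus B}c_jy_j .
\]
The first estimate applies when the items of $B$ are cheap. Its proof adds a reverse deletion step to the primal-dual method of \cite{cs}.

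\begin{lemma}\label{lem:pd}
Let $\beta,\rho\ge0$, and suppose that $c_j\le\beta$ for all $j\in N\cap B$. Suppose that $(x,y)\ge0$ satisfies
\begin{equation}\label{scaled}
x+\sum_{j\in N\setminus M}\min\{d_j,p\}\,y_j\ge\rho p\qquad\text{for all }M\subseteq N\text{ with }p=h-d(M)>0 .
\end{equation}
Then $\Lambda_N(x,y)\ge\rho\,(f_N(h)-\beta)$.
\end{lemma}

\begin{proof}
We may assume that $h>0$. Let $\theta_j=1$ for $j\in B$ and $\theta_j=1/2$ otherwise. We construct sets $\varnothing=M_0\subset M_1\subset\cdots$ and numbers $\mu_\ell\ge0$ such that, with $p_\ell=h-d(M_\ell)$,
\[
\sum_\ell\mu_\ell\le1,\qquad\sum_{\ell:\,j\notin M_\ell}\mu_\ell\min\{d_j,p_\ell\}\le c_j/\theta_j\quad(j\in N).
\]
In step $\ell$, increase $\mu_\ell$ from zero until the first constraint, or the constraint of an item outside $M_\ell$, is tight. In the former event, stop. In the latter, add one such item to $M_\ell$ to obtain $M_{\ell+1}$, and stop if $d(M_{\ell+1})\ge h$.

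Put $\Delta=\sum_\ell\mu_\ell p_\ell$. Summing \eqref{scaled} with the multipliers $\mu_\ell$ gives $\Lambda_N(x,y)\ge\rho\Delta$. It remains to show that $f_N(h)\le\Delta+\beta$.

\emph{Case 1: the process stops in step $\ell^*$ with $\sum_\ell\mu_\ell=1$.} Buy $M_{\ell^*}$ and pay the incentive $p_{\ell^*}$. The constraints of the bought items are tight, so the cost is at most
\[
\sum_\ell\mu_\ell\big(d(M_{\ell^*}\setminus M_\ell)+p_{\ell^*}\big)=\Delta .
\]

\emph{Case 2: the last set has weight at least $h$.} Scan its items in reverse order of addition, and delete an item whenever the remaining weight is still at least $h$. Let $S$ be the result. When an item $j\in S\setminus M_\ell$ was scanned, all of $S\cup M_\ell$ was present, and $j$ was kept. Therefore
\begin{equation}\label{minimal}
d\big(S\setminus(M_\ell\cup\{j\})\big)<p_\ell\qquad\text{for all }j\in S\setminus M_\ell .
\end{equation}
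If $S$ meets $B$, let $j^*$ be the item of $S\cap B$ that was added last, and put $S'=S\setminus\{j^*\}$. Otherwise put $S'=S$. By tightness,
\[
c(S')=\sum_\ell\mu_\ell\sum_{j\in S'\setminus M_\ell}\theta_j\min\{d_j,p_\ell\}.
\]
If $S\setminus M_\ell$ meets $B$, then it contains $j^*$, and the inner sum is less than $p_\ell$ by \eqref{minimal}. Otherwise every $\theta_j$ in the inner sum is $1/2$. By \eqref{minimal}, the sum is then at most $(p_\ell+p_\ell)/2$. Hence $f_N(h)\le c(S)\le\Delta+\beta$.
\end{proof}

The second estimate allows expensive items in $B$ and uses squares of degree proportional to $\sqrt{|B|}$. Call a linear functional $\pE$ a \emph{degree-$k$ solution for $(N,h)$} if $\pE[g\sigma]\ge0$ whenever $g\in\Sigma_k$ and $\sigma$ is $1$, $x$, some $y_j$ with $j\in N$, or the slack of an inequality \eqref{mis} for $(N,h)$. We do not require $\pE[1]=1$. The proof splits $\pE$ according to the expensive items, as in \cite{kmn}. Chebyshev polynomials are used to save a square root in the degree, as they are for symmetric instances in \cite{kurpisz,kpw}.

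\begin{lemma}\label{lem:sos}
Let $T\ge3$ and $s\ge1$ be integers, and let $|B|\le s^2$. Every degree-$T^2s$ solution for $(N,h)$ satisfies
\[
\pE[\Lambda_N]\ge(1-2/T)\,f_N(h)\,\pE[1].
\]
\end{lemma}

\begin{proof}
Put $m=Ts$, $F=f_N(h)$ and $\beta=F/T$. The identity
\[
q(s^2\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2
\]
defines a polynomial $q$ of degree $m-1$ with $q(0)=1$. On $[0,s^2]$ it satisfies $0\le q(w)\le1$ and $wq(w)\le s^2/m^2=T^{-2}$. So $\bar q(w)=(1-q(w))/w$ is a polynomial of degree $m-2$ that is nonnegative on $[0,s^2]$.

By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{szego}, a polynomial that is nonnegative on $[0,s^2]$ has the form $\sigma_0+w(s^2-w)\sigma_1$ or $w\sigma_0+(s^2-w)\sigma_1$. Here $\sigma_0$ and $\sigma_1$ are sums of squares, and no term has larger degree than the polynomial. If $w=\sum_{j\in K}y_j$ with $K\subseteq B$, then $w$ and $s^2-w$ lie in $\Sigma_1$, because $y_j=y_j^2$ and $1-y_j=(1-y_j)^2$. Consequently,
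\begin{equation}\label{split}
q(w),\ \ y_j\bar q(w),\ \ T^{-2}-wq(w)\ \in\Sigma_m,\qquad\text{and}\qquad q(w)+\sum_{j\in K}y_j\bar q(w)=1 .
\end{equation}

We prove the following by induction on $\ell=0,\dots,T$. If $N'\subseteq N$, if $\pE$ is a degree-$\ell m$ solution for $(N',h')$, and if $\varphi\le\min\{f_{N'}(h'),\ell\beta\}$, then
\begin{equation}\label{claim}
\pE[\Lambda_{N'}]\ge\big(\varphi-\beta-\ell F/T^2\big)\,\pE[1].
\end{equation}
The lemma is the case $\ell=T$ and $\varphi=F$. For $\ell=0$, the left side is nonnegative and the right side is nonpositive.

Let $\ell\ge1$, $K=\{j\in N'\cap B:c_j>\beta\}$ and $w=\sum_{j\in K}y_j$. Define $\pE_0[\,\cdot\,]=\pE[q(w)\,\cdot\,]$ and $\pE_j[\,\cdot\,]=\pE[y_j\bar q(w)\,\cdot\,]$ for $j\in K$. By \eqref{split}, these functionals sum to $\pE$, and each is a degree-$(\ell-1)m$ solution for $(N',h')$.

\emph{Case 1: the functional $\pE_j$.} Inequality \eqref{mis} for $(N'\setminus\{j\},h'-d_j)$ and a set $M$ is the same as \eqref{mis} for $(N',h')$ and $M\cup\{j\}$. So $\pE_j$ is also a degree-$(\ell-1)m$ solution for $(N'\setminus\{j\},h'-d_j)$. Moreover,
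\[
\varphi-c_j\le\min\{f_{N'\setminus\{j\}}(h'-d_j),\ (\ell-1)\beta\}.
\]
Since $\pE_j[y_j]=\pE_j[1]$, the induction hypothesis gives
\[
\pE_j[\Lambda_{N'}]=c_j\pE_j[1]+\pE_j[\Lambda_{N'\setminus\{j\}}]\ge\big(\varphi-\beta-(\ell-1)F/T^2\big)\pE_j[1].
\]

\emph{Case 2: the functional $\pE_0$.} The coefficients of $y$ in \eqref{mis} are at most $p$. Hence the point $(\pE_0[x],\pE_0[y])$ satisfies \eqref{scaled} for $(N'\setminus K,h')$ with $\rho=(\pE_0[1]-\pE_0[w])^+$. By \eqref{split}, $\pE_0[w]\le T^{-2}\pE[1]$. We have $f_{N'\setminus K}(h')\ge\varphi$, $\pE_0[\Lambda_{N'}]\ge0$ and $(\varphi-\beta)^+\le F$. Lemma \ref{lem:pd} therefore yields
\[
\pE_0[\Lambda_{N'}]\ge\rho\,(\varphi-\beta)^+\ge(\varphi-\beta)\pE_0[1]-(F/T^2)\,\pE[1].
\]

Adding these inequalities and using $\sum_{j\in K}\pE_j[1]\le\pE[1]$ gives \eqref{claim}.
\end{proof}

\subsection{Dynamic programming recursion on a tree}
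We now compare a lifted solution with the exact recursion for $\OPT$.

\begin{proposition}\label{prop:lift-upper}
Let $n\ge2$.
\begin{itemize}
\item[(i)] If $k\ge2$, then $\Gamma^{\SA}_k(n)\le2^{\lfloor\log n/\log k\rfloor}$.
\item[(ii)] If $T\ge3$ and $s\ge2$ are integers and $k\ge T^2s+2$, then
\[
\Gamma^{\SOS}_k(n)\le(1-2/T)^{-(1+\log n)}\;2^{\lfloor\log n/(2\log s)\rfloor}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $\pE$ be a level-$k$ solution, and root the tree at any node. For a non-root node $i$, let $F_i(a)$ be the least total incentive that satisfies \eqref{base} on the subtree of $i$, given that $u_i=a$. Put $c_i=F_i(1)-F_i(0)\ge0$ and
\[
A_i=\pE[F_i(u_i)]=F_i(0)+c_i\pE[u_i].
\]
At the root, use the conventions $u_i=1$ and $A_i=F_i(1)=\OPT$.

Fix a node $i$ and split its children into two sets $H$ and $N$. Regard $j\in N$ as an item with weight $d_{ji}$, cost $c_j$ and variable $u_j$. Let $\tau$ range over the assignments to $u_i$ and to the $u_j$ with $j\in H$, and let $g_\tau$ be the indicator of $\tau$. Let $h_\tau$ be $h_i$ minus the influence that $i$ receives from its parent and from $H$ under $\tau$. Choosing the best orientation of the edges to $N$ shows that
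\[
F_i(\tau_i)\le\sum_{j\in H}F_j(\tau_j)+\sum_{j\in N}F_j(0)+f_N(h_\tau).
\]
In both parts below, $g_\tau$ is a multiplier of level $k$, so $\pE[g_\tau]\ge0$. Multiplying by $\pE[g_\tau]$ and summing over $\tau$ gives
\begin{equation}\label{rec}
A_i\le\sum_{j\in H}A_j+\sum_{j\in N}F_j(0)+\sum_\tau\pE[g_\tau]\,f_N(h_\tau).
\end{equation}

The functional $\pE_\tau[\,\cdot\,]=\pE[g_\tau\,\cdot\,]$ inherits the inequalities \eqref{mis} for $(N,h_\tau)$. Indeed, given $M\subseteq N$, apply \eqref{mis} at $i$ to the union of $M$ and the neighbors that influence $i$ under $\tau$. The terms of the other neighbors outside $N$ vanish when multiplied by $g_\tau$.

Order the children of $i$ by nonincreasing subtree size. The subtree of the $j$th child has less than a $1/j$ fraction of the nodes in the subtree of $i$.

\emph{Case 1: Sherali--Adams.} Let $H$ consist of the first $k-1$ children, or of all children if there are fewer. Then $g_\tau\in\mathcal J_k$. Apply Lemma \ref{lem:pd} to the point given by $\pE_\tau$, with $B=\varnothing$, $\beta=0$ and $\rho=\pE[g_\tau]$. The last sum in \eqref{rec} is at most $\pE[x_i]+2\sum_{j\in N}c_j\pE[u_j]$. Since $F_j(0)\ge0$,
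\[
A_i\le\pE[x_i]+\sum_{j\in H}A_j+2\sum_{j\in N}A_j .
\]
Each step to a child in $N$ divides the subtree size by more than $k$. A path from the root thus has at most $\lfloor\log n/\log k\rfloor$ such steps. Unrolling the recursion proves (i).

\emph{Case 2: sum-of-squares.} Let $H$ consist of the first child and $B$ of the next $s^2$ children, as far as these exist. Then $g_\tau\in\Sigma_2$, so $\pE_\tau$ is a degree-$T^2s$ solution for $(N,h_\tau)$. Lemma \ref{lem:sos} and \eqref{rec} give
\[
A_i\le\sum_{j\in H}A_j+(1-2/T)^{-1}\Big(\pE[x_i]+\sum_{j\in B}A_j+2\sum_{j\in N\setminus B}A_j\Big).
\]
A path from the root has at most $\log n$ steps to children outside $H$. It has at most $\lfloor\log n/\log s^2\rfloor$ steps to children outside $H\cup B$. Unrolling the recursion proves (ii).
\end{proof}

\section{Worst-case gaps of the two hierarchies}\label{sec:tight}
The bounds of the last two sections match as the level grows.

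\begin{proposition}\label{prop:main}
The following hold for LCIM on trees with 100\% adoption.
\begin{itemize}
\item[(i)] For each fixed $k$, both $\Gamma^{\SA}_k(n)$ and $\Gamma^{\SOS}_k(n)$ are $n^{\Omega(1)}$.
\item[(ii)] For all sufficiently large $k$ and all $n\ge2$, with absolute implied constants,
\begin{align*}
\log\Gamma^{\SA}_k(n)&=\Big(1+O\Big(\frac{\log\log k}{\log k}\Big)\Big)\frac{\log n}{\log k}+O(1),\\
\log\Gamma^{\SOS}_k(n)&=\Big(\frac12+O\Big(\frac{\log\log k}{\log k}\Big)\Big)\frac{\log n}{\log k}+O(1).
\end{align*}
\item[(iii)] Fix $\alpha>0$ and let $k=\lfloor n^\alpha\rfloor$. As $n\to\infty$,
\[
\Gamma^{\SA}_k(n)\to2^{\lfloor1/\alpha\rfloor}\ \text{ if }\tfrac1\alpha\notin\mathbb Z,\qquad
\Gamma^{\SOS}_k(n)\to2^{\lfloor1/(2\alpha)\rfloor}\ \text{ if }\tfrac1{2\alpha}\notin\mathbb Z .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Proposition \ref{prop:lift-lower} with $t=15$, since the gaps are nonincreasing in $k$.

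For the other parts, take $t=\lceil\log k\rceil$ in Proposition \ref{prop:lift-lower}. Then $\log(1+14/t)=O(1/\log k)$. Also, $\log v$ is $\log k+O(\log\log k)$ for Sherali--Adams and $2\log k+O(\log\log k)$ for sum-of-squares. In Proposition \ref{prop:lift-upper}(ii), take $T=\lceil\log^2k\rceil$ and $s=\lfloor(k-2)/T^2\rfloor$. Then $\log s=\log k-O(\log\log k)$, and the logarithm of the first factor is $O(\log n/\log^2k)$. Together with Proposition \ref{prop:lift-upper}(i), this proves (ii).

For $k=\lfloor n^\alpha\rfloor$, the quantities inside the floors in Propositions \ref{prop:lift-lower} and \ref{prop:lift-upper} converge to $1/\alpha$ for Sherali--Adams and to $1/(2\alpha)$ for sum-of-squares. If the limit is not an integer, the floors eventually equal its floor. The remaining factors tend to one, which proves (iii).
\end{proof}

\begin{exa}
\normalfont With $\lfloor n^{0.3}\rfloor$ rounds, the worst-case gap tends to 8 for Sherali--Adams and to 2 for sum-of-squares. With $\lfloor n^{0.6}\rfloor$ rounds, the limits are 2 and 1.
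\end{exa}

\section{Other classes of single-node inequalities}\label{sec:other}
One may hope to remove the gap of Proposition \ref{prop:lp-lower} by adding a fourth class of inequalities. We show that a polynomial gap remains unless the classes together solve every minimum knapsack problem.

\begin{definition}
A \emph{rule} assigns to the data $(d,h)$ of a node a polyhedron $\mathcal P(d,h)\subseteq\mathbb R_+\times[0,1]^N$ that contains all $(x,y)$ with $x\ge0$, $y$ binary and $x+\sum_jd_jy_j\ge h$. It is \emph{scale-invariant} if $\mathcal P(ad,ah)=\{(ax,y):(x,y)\in\mathcal P(d,h)\}$ for every positive integer $a$. It is \emph{exact} if, whenever $d_0=h\le d_1+\dots+d_v$, the face $x=y_0=0$ of $\mathcal P(d,h)$ is
\[
\mathcal K=\conv\Big\{y\in\{0,1\}^v:\sum_{j=1}^vd_jy_j\ge h\Big\}.
\]
\end{definition}

The inequalities \eqref{mis}--\eqref{pack} define a scale-invariant rule.

\begin{proposition}\label{prop:rule}
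If a scale-invariant rule is not exact, then imposing it at every node of \eqref{lcim} gives a linear relaxation with worst-case gap $n^{\Omega(1)}$ on trees. The exponent depends on the rule. Unless $\mathrm P=\mathrm{NP}$, this applies to every scale-invariant rule whose inequalities have polynomial encoding length and can be separated in polynomial time.
\end{proposition}

\begin{proof}
Choose data $(d,h)$ and a point $y^*\notin\mathcal K$ in the face $x=y_0=0$. The set $\mathcal K$ is closed upwards within the unit cube, so a nonnegative vector separates $y^*$ strictly from it. After perturbing and scaling, we obtain a positive integer vector $c$ with $c^\top y^*<C:=\min_{y\in\mathcal K}c^\top y$.

Take the tree of Section \ref{sec:lower} with this $v$ and depth $D$, and put $a=(\sum_jc_j)^D\ge C^D$. Give each internal node the data $(ad,ah)$. The threshold and the incoming weight are $a$ at $o$. They are $c_{j_1}\cdots c_{j_D}$ at the leaf reached through the children $j_1,\dots,j_D$.

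Consider an integer solution. If $o$ or an internal node needs an incentive, it needs at least $a$. Otherwise $u_\omega=1$, and every internal node with $u_i=1$ is influenced by a set of children that lies in $\mathcal K$. By induction on the height, the leaves then cost at least $C^D$. Thus $\OPT\ge C^D$.

For a fractional solution, set $u_\omega=1$, and set $u_{i'}=u_iy^*_j$ if $i'$ is the $j$th child of $i$. Put $x_i=h_iu_i$ at the leaves of the $v$-ary tree and $x_i=0$ elsewhere. At an internal node, the point $(x,y_0,y)$ equals $u_i(0,0,y^*)+(1-u_i)(0,1,0)$, which lies in $\mathcal P(ad,ah)$. At every other node it is a convex combination of feasible integer points. The value is $(c^\top y^*)^D$. Hence the gap is exponential in $D$, on a tree with at most $2(v+1)^D$ nodes.

Finally, an exact rule with polynomial encoding length and polynomial-time separation would let the ellipsoid method \cite{gls} optimize over $\mathcal K$ in polynomial time. This is the NP-hard minimum knapsack problem.
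\end{proof}

\section{Conclusion}\label{sec:concl}
On trees with 100\% adoption, the inequalities of \cite{cpb} are exact for equal influence, but an arbitrarily small relative perturbation of the weights can produce a polynomial gap. Lift-and-project methods remove this gap slowly, and we have determined the asymptotic rate for both Sherali--Adams and sum-of-squares. Our bounds concern these relaxations only. They do not rule out other extended formulations, or cuts whose accuracy is adapted to the size of the tree.

Two cases remain unresolved. For the relaxation $\mathcal R$ itself, we have placed the exponent of the gap between $\log_4(3/2)$ and $1$ but have not determined it. Proposition \ref{prop:main}(iii) also leaves open the behavior at the values of $\alpha$ where the limit jumps.

\end{document}
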